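\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\def\cH{{\mathcal H}}
\def\cB{{\mathcal B}}
\def\cN{{\mathcal N}}
\def\bR{{\mathbb R}}
\def\P{{\rm P}}
\def\E{{\rm E}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Networks with Half the VC Dimension:\\ Universal Approximation with One Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that computes every binary classifier on $m$ data points has Vapnik-Chervonenkis (VC) dimension at least $m$. We ask how much of this dimension is needed when one point may be misclassified, and we prove that the answer is exactly $\lfloor m/2\rfloor$. The best bound previously available, which comes from work on McMullen's problem in discrete geometry, was $3m/5+O(1)$. In our construction the error is always a false negative, and it is confined to an arbitrarily prescribed half of the data. For every VC dimension from $\lfloor m/2\rfloor$ upwards, we determine the optimal worst-case error under any weighting of the data and the optimal distribution of errors under the uniform prior. We also show that $t$ errors, where $2\le t\le\sqrt m$, lower the required dimension to $m/2-\Omega(t^{3/2})$. The optimal one-error class is computed by an explicit network with $\lfloor m/2\rfloor$ trainable parameters.
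\end{abstract}

\section{Introduction}

Guarantees of {\em learning from samples} favor networks of small VC dimension \cite{vc71}, whereas {\em accurate approximation} of many different tasks requires a large one. K\r{u}rkov\'a and Sanguineti \cite{ks25} studied this conflict for binary classifiers on a set of $m$ data points. They showed that when the set of input-output functions of a network grows polynomially in $m$, almost every uniformly chosen classifier is approximated hardly better than by guessing. Accurate approximation of most classifiers therefore requires a high VC dimension. Their estimates do not determine how high it must be.

In this paper, we consider the strictest notion of approximation short of exact computation. Computing all classifiers exactly requires VC dimension $m$. {\em What VC dimension is needed to compute every classifier with at most one misclassified point?} We prove that the answer is $\lfloor m/2\rfloor$ for every $m$. The first error thus saves half of the dimension, although by a counting argument any further $o(m)$ errors save only $o(m)$.

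The obvious candidates are far from achieving this. Hamming codes come within one error of every classifier, but their VC dimension is $m-\log_2(m+1)$. A Hamming ball of radius $\lfloor m/2\rfloor$ has the right VC dimension and contains at least half of all classifiers, but it makes $\lceil m/2\rceil$ errors on the worst one. Our class is as large as this ball and is adjacent to every classifier outside it. For odd $m$ it has a short description: it consists of the sequences of $m$ signs whose least partial sum is odd.

The construction gives more than the value $\lfloor m/2\rfloor$. One may choose in advance $\lfloor m/2\rfloor$ points at which no error ever occurs, which is the most that this VC dimension permits. We deduce an exact formula for the optimal worst-case error when data points have unequal probabilities. This error is a nonlinear width of the kind introduced by Maiorov and Ratsaby \cite{mr99}. In the probabilistic setting of \cite{ks25}, we find the optimal distribution of approximation errors under the uniform prior for all VC dimensions $k\ge\lfloor m/2\rfloor$, and we show that no other prior is harder.

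The closest earlier results concern a single perceptron and are stated in the language of Radon partitions with tolerance \cite{la72,bs18}. A construction of Ram\'irez Alfons\'in \cite{ra01} yields data on which a perceptron of VC dimension $3m/5+O(1)$ makes at most one error on every classifier. To our knowledge, no better bound was known for classes of any kind. For $t\ge2$ errors, Garc\'ia-Col\'in and Larman \cite{gl15} obtained $(m-t)/2+O(1)$. For general classes, we replace their linear saving below $m/2$ by a saving of order $t^{3/2}$. Recent work of Lopez and Sober\'on \cite{ls26} treats the opposite regime of fixed dimension and many errors. The VC dimension of codes with a prescribed minimum distance, rather than covering radius, was studied in \cite{hws18}.

Our proofs use classes defined by a counter of wrong predictions. These are a special case of the lifting construction of maximum classes \cite{rr12}. The counter resembles the ``top travel'' of \cite{ra01,gl15}, where a diagonal pattern of signs also makes two paths move in opposite directions. There, changing one label alters two consecutive steps of the path. In our classes it alters one prediction outcome directly, and this allows an exact reflection. The resulting walk is the discrete form of Tanaka's equation, familiar from the L\'evy transformation of a random walk \cite{ds92}.

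Section \ref{sec:prel} fixes the notation. Section \ref{sec:frame} gives elementary lower bounds and introduces the counter classes. Section \ref{sec:acc} contains the main results. Section \ref{sec:net} implements the optimal class by a network and compares it with perceptrons. Section \ref{sec:disc} discusses the results and the questions left open.

\section{Preliminaries}
\label{sec:prel}

Let $X=\{x_1,\dots,x_m\}\subset\bR^d$ be a set of $m$ data points and let
$$\cB(X):=\{f:X\to\{-1,1\}\}$$
be the set of {\em binary classifiers} on $X$. A {\em class} is a nonempty subset $\cH$ of $\cB(X)$. The {\em number of errors} in approximating $f$ by $\cH$ is
$$\err(f,\cH):=\min_{h\in\cH}\card\{x\in X\mid f(x)\ne h(x)\}.$$
The squared normalized $l_2$-distance used in \cite{ks25} equals $\frac4m\err(f,\cH)$. So one error corresponds to the smallest positive value of that distance.

A class {\em shatters} $U\subseteq X$ if every function in $\cB(U)$ is the restriction of one of its members. Its {\em VC dimension} $d_V(\cH)$ is the largest size of a shattered set. The same definition applies to functions on $\bR^d$. By the Sauer-Shelah lemma \cite{sa72,sh72},
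\begin{equation}
d_V(\cH)\le k\quad\mbox{implies}\quad\card\cH\le\Phi_k(m):=\sum_{i=0}^k\binom mi .
\label{eq:sauer}
\end{equation}

We study the {\em least VC dimension that allows universal approximation with $t$ errors},
$$v(m,t):=\min\bigl\{d_V(\cH)\mid \err(f,\cH)\le t\ \mbox{ for all } f\in\cB(X)\bigr\}.$$
It is nonincreasing in $t$, and $v(m,0)=m$. We put $v(0,t):=0$. The Cartesian product of classes on disjoint domains has VC dimension at most the sum of their dimensions, and so
\begin{equation}
v(m_1+m_2,\,t_1+t_2)\le v(m_1,t_1)+v(m_2,t_2).
\label{eq:prod}
\end{equation}

We use McDiarmid's bound \cite{mc89} in the following form. If $\phi$ is a function of $N$ independent random variables and changes by at most $1$ when one of them is changed, then for every $\lambda>0$,
\begin{equation}
\P[\phi\ge\E(\phi)+\lambda]\le e^{-2\lambda^2/N}.
\label{eq:mcd}
\end{equation}

The {\em Heaviside function} is $\theta(u)=1$ for $u>0$ and $\theta(u)=0$ otherwise. The {\em ReLU} activation is $\rho(u)=\max(0,u)$.

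\section{Framework for bounding the VC dimension}
\label{sec:frame}

We begin with two standard obstructions. The first is the argument by which disjoint Radon partitions are combined into a tolerant one (see \cite{bs18}). The second compares volumes.

\begin{proposition}
Let $\cH\subseteq\cB(X)$ and $d_V(\cH)\le k$.

(i) If $U_1,\dots,U_q\subseteq X$ are disjoint sets of $k+1$ points each, then there is $f\in\cB(X)$ such that every $h\in\cH$ differs from $f$ at some point of each $U_i$.

(ii) If $1\le t\le m$ and $\err(f,\cH)\le t$ for all $f\in\cB(X)$, then
$$k\ge\frac m2-\sqrt{\frac{mt}2\ln\frac{em}t}\,.$$
\label{pr:low}
\end{proposition}

\begin{proof}
(i) No $U_i$ is shattered. On each $U_i$, let $f$ be a function that is not the restriction of a member of $\cH$. Define $f$ arbitrarily elsewhere.

(ii) We may assume $k<m/2$. Hamming balls of radius $t$ centered in $\cH$ cover $\cB(X)$. By (\ref{eq:sauer}), (\ref{eq:mcd}), and the bound $\Phi_t(m)\le(em/t)^t$,
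$$2^m\le\Phi_k(m)\,\Phi_t(m)\le2^m\,e^{-2(m/2-k)^2/m}\,(em/t)^t .$$
Taking logarithms gives the statement.
\end{proof}

To construct classes, we read the labels in the order $x_1,\dots,x_m$ and predict each one from its index and from the number of wrong predictions made so far. A {\em table} is any mapping
$$p:\{0,\dots,m\}\times\{1,\dots,m\}\to\{-1,1\}.$$
The {\em counter} of $f\in\cB(X)$ is defined by $c_0(f):=0$ and
$$c_j(f):=\begin{cases}c_{j-1}(f)&\mbox{if } f(x_j)=p\bigl(c_{j-1}(f),j\bigr),\\ c_{j-1}(f)+1&\mbox{otherwise.}\end{cases}$$
The {\em counter class} with table $p$ and budget $k$ is
$$\cH_{p,k}:=\{f\in\cB(X)\mid c_m(f)\le k\}.$$
A constant table gives a Hamming ball. The next proposition shows that the choice of the table affects neither the size of the class nor its VC dimension.

\begin{proposition}
For every table $p$ and every integer $k$ with $0\le k<m$,
$$\card\cH_{p,k}=\Phi_k(m)\qquad\mbox{and}\qquad d_V(\cH_{p,k})=k.$$
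\label{pr:count}
\end{proposition}

\begin{proof}
Every subset of $\{1,\dots,m\}$ is the set of indices at which the counter increases for exactly one $f$. This gives the cardinality.

Let $0=j_0<j_1<\dots<j_{k+1}\le m$, and suppose that
\begin{equation}
f(x_{j_l})=-p(l-1,j_l)\qquad\mbox{for } l=1,\dots,k+1.
\label{eq:pattern}
\end{equation}
We show by induction that $c_{j_l}(f)\ge l$. This holds for $l=0$. For $l\ge1$, the counter is nondecreasing, so $c_{j_l-1}(f)\ge c_{j_{l-1}}(f)\ge l-1$. If $c_{j_l-1}(f)\ge l$, we are done. Otherwise $c_{j_l-1}(f)=l-1$, and by (\ref{eq:pattern}) the counter increases at $j_l$.

Hence $c_m(f)\ge k+1$. So no member of $\cH_{p,k}$ satisfies (\ref{eq:pattern}), and no set of $k+1$ points is shattered. By (\ref{eq:sauer}) and the value of the cardinality, the VC dimension cannot be smaller than $k$.
\end{proof}

We are therefore free to choose the table for accuracy alone.

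\section{Accuracy of approximation and VC dimension}
\label{sec:acc}

Our main theorem uses a table for which changing one label replaces the final count $c$ by $m-c$.

\begin{theorem}
Let $\card X=m\ge1$, let $k$ be an integer with $\lfloor m/2\rfloor\le k<m$, and let $Y\subseteq X$ be any set of $m-k$ points. Then there is a class $\cH\subseteq\cB(X)$ such that

(i) $d_V(\cH)=k$ and $\card\cH=\Phi_k(m)$;

(ii) every $f\in\cB(X)\setminus\cH$ becomes a member of $\cH$ when its value at one suitable point of $Y$ is changed from $1$ to $-1$.
\label{th:main}
\end{theorem}

\begin{proof}
As $2k+1\ge m$, we have $2(m-k)-1\le m$. So we can enumerate $X$ in such a way that
$$Y=\{x_1,x_3,\dots,x_{2(m-k)-1}\}.$$
Let $\cH:=\cH_{p^*,k}$, where
\begin{equation}
p^*(i,j):=\begin{cases}-1&\mbox{if } 2i\ge j-1,\\ \phantom{-}1&\mbox{otherwise.}\end{cases}
\label{eq:table}
\end{equation}
Then (i) follows from Proposition \ref{pr:count}.

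To prove (ii), put $z_j(f):=2c_j(f)-j$. This walk starts at $0$. It moves up by one after a wrong prediction and down by one after a correct one. By (\ref{eq:table}),
\begin{equation}
z_j(f)=\begin{cases}z_{j-1}(f)+f(x_j)&\mbox{if } z_{j-1}(f)\ge0,\\ z_{j-1}(f)-f(x_j)&\mbox{if } z_{j-1}(f)<0.\end{cases}
\label{eq:tanaka}
\end{equation}

Let $f\notin\cH$. Then $z_m(f)\ge2k+2-m\ge1$. Let $j\le m$ be the largest index with $z_{j-1}(f)=0$. Since the walk has unit steps,
\begin{equation}
z_i(f)>0\qquad\mbox{for } i=j,\dots,m.
\label{eq:pos}
\end{equation}
In particular $z_j(f)=1$, and so $f(x_j)=1$. The index $j=2c_{j-1}(f)+1$ is odd. Moreover,
$$2k+2-m\le z_m(f)\le m-j+1,$$
which gives $j\le2(m-k)-1$. Thus $x_j\in Y$.

Let $h$ be obtained from $f$ by setting $h(x_j):=-1$. Then $z_{j-1}(h)=0$ and $z_j(h)=-1=-z_j(f)$. Suppose that $j\le i<m$ and $z_i(h)=-z_i(f)$. By (\ref{eq:pos}), the first line of (\ref{eq:tanaka}) applies to $f$ and the second to $h$. As $h(x_{i+1})=f(x_{i+1})$,
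$$z_{i+1}(h)=-z_i(f)-f(x_{i+1})=-z_{i+1}(f).$$
By induction, $z_m(h)=-z_m(f)$. Hence
$$c_m(h)=m-c_m(f)\le m-k-1\le k,$$
and so $h\in\cH$.
\end{proof}

The set $Y$ cannot be made smaller. If errors occur only in $Y$, then $X\setminus Y$ is shattered and so has at most $k$ points.

For $m=2k+1$, the class has the description given in the Introduction. Put $\sigma_j:=f(x_1)+\dots+f(x_j)$, with $\sigma_0=0$. By (\ref{eq:tanaka}), the quantity $R_j:=|z_j+\frac12|-\frac12$ satisfies $R_j=\max(R_{j-1}+f(x_j),0)$, so $R_j=\sigma_j-\min_{i\le j}\sigma_i$. The walk $z$ passes between $0$ and $-1$ exactly when $R_{j-1}=0$ and $f(x_j)=-1$, that is, when $\sigma$ reaches a new strict minimum. Since $f\in\cH$ means $z_m(f)<0$,
$$\cH=\Bigl\{f\in\cB(X)\;\Big|\;\min_{0\le j\le m}\sigma_j\ \mbox{ is odd}\Bigr\}.$$
For example, for $m=3$ the class consists of $(-,-,-)$, $(-,+,-)$, $(-,+,+)$, and $(+,-,-)$.

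We can now answer our question, and also its weighted version. For a probability $\P_X$ on $X$, denote the {\em optimal worst-case error at VC dimension $k$} by
$$\delta_k(\P_X):=\min_{d_V(\cH)\le k}\ \max_{f\in\cB(X)}\ \min_{h\in\cH}\ \P_X[f(x)\ne h(x)].$$

\begin{theorem}
(i) For every $m\ge1$,
$$v(m,1)=\lfloor m/2\rfloor .$$

(ii) Let $w_1\ge\dots\ge w_m>0$ be the probabilities that $\P_X$ assigns to the points of $X$. Then
\begin{align*}
\delta_k(\P_X)&=w_{k+1}&&\mbox{for } \lfloor m/2\rfloor\le k<m,\\
\delta_k(\P_X)&\ge w_{k+1}+w_{2k+2}&&\mbox{for } 0\le k<\lfloor m/2\rfloor .
\end{align*}
\label{th:exact}
\end{theorem}

\begin{proof}
(i) Theorem \ref{th:main} gives the upper bound. If $k<\lfloor m/2\rfloor$, then $X$ contains two disjoint sets of $k+1$ points. By Proposition \ref{pr:low}(i), every class of VC dimension at most $k$ then makes at least two errors on some classifier.

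(ii) List the points by nonincreasing probability, and let $U_1$ consist of the first $k+1$ of them. Proposition \ref{pr:low}(i) gives $\delta_k(\P_X)\ge w_{k+1}$. If $k<\lfloor m/2\rfloor$, let $U_2$ consist of the next $k+1$ points. The same proposition gives $\delta_k(\P_X)\ge w_{k+1}+w_{2k+2}$. If $k\ge\lfloor m/2\rfloor$, apply Theorem \ref{th:main} with $Y$ formed by the last $m-k$ points. Each of them has probability at most $w_{k+1}$.
\end{proof}

Thus a class of VC dimension $k\ge\lfloor m/2\rfloor$ can reduce the whole approximation error to the weight of one point, the $(k+1)$-st heaviest. Simply fitting the $k$ heaviest points and giving a fixed answer elsewhere leaves the error $w_{k+1}+\dots+w_m$.

Next, let the classifier be drawn from a prior $\P$ on $\cB(X)$, as in \cite{ks25}. No independence is assumed.

\begin{theorem}
Let $\lfloor m/2\rfloor\le k<m$.

(i) For every probability $\P$ on $\cB(X)$, there is a class $\cH$ with $d_V(\cH)=k$ such that
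$$\P[\err(f,\cH)=0]\ge2^{-m}\Phi_k(m)\qquad\mbox{and}\qquad\P[\err(f,\cH)\le1]=1.$$

(ii) If $\P$ is uniform, then among all classes of VC dimension at most $k$, the class of Theorem \ref{th:main} minimizes $\P[\err(f,\cH)>t]$ simultaneously for all integers $t\ge0$. The minimum is $1-2^{-m}\Phi_k(m)$ for $t=0$ and $0$ for $t\ge1$.
\label{th:prior}
\end{theorem}

\begin{proof}
Let $\cH_0$ be the class of Theorem \ref{th:main}. For every $g\in\cB(X)$, the class $g\cH_0:=\{gh\mid h\in\cH_0\}$ has VC dimension $k$ and comes within one error of every classifier. If $g$ is uniformly distributed, then each fixed $f$ belongs to $g\cH_0$ with probability $2^{-m}\Phi_k(m)$. Averaging over $f$ yields a $g$ for which (i) holds. Statement (ii) follows from (\ref{eq:sauer}) and Theorem \ref{th:main}.
\end{proof}

We turn to several errors. Leaving out $t-1$ points and using Theorem \ref{th:main} on the rest saves only about $t/2$ below $m/2$. A random table does better, because the errors can then cooperate.

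\begin{theorem}
For all integers $m,t$ with $2\le t\le\sqrt m$,
$$\frac m2-\sqrt{\frac{mt}2\ln\frac{em}t}\ \le\ v(m,t)\ \le\ \frac m2-\frac{t^{3/2}}{1500}\,.$$
\label{th:few}
\end{theorem}

The proof describes the counter values reachable with few errors by coalescing random walks with jumps. The recursion (\ref{eq:W}) below belongs to the percolation model of Sepp\"al\"ainen \cite{se98}, whose connection with such walks was used by Vet\H{o} and Vir\'ag \cite{vv23}. To treat all $2^m$ classifiers at once, we use the disjoint paths argument from first-passage percolation \cite{ke86}. No results of these works are needed.

\begin{proof}
The lower bound is Proposition \ref{pr:low}(ii). For the upper bound, we first prove that for every positive integer $n$,
\begin{equation}
v(64n^2,\,256n)\le32n^2-8n^{3/2}.
\label{eq:block}
\end{equation}
Put $K:=64n$ and $M:=Kn$. Consider a domain of $M$ points and a table $p$ whose entries are independent uniform signs. Fix a classifier $f$ on this domain.

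\smallskip
{\em Step 1: reachable counter values.}
For $s=0,\dots,4K$, put $W_s(0):=0$, and put $W_{-1}(j):=\infty$ for all $j$. Call $s$ {\em free at $j$} if $W_s(j-1)<W_{s-1}(j-1)$. If $s$ is free at $j$, let $\xi_{s,j}\in\{0,1\}$ be the indicator of the event $f(x_j)\ne p(W_s(j-1),j)$. Otherwise, let $\xi_{s,j}$ be a new independent fair bit. Define
\begin{equation}
W_s(j):=\min\bigl\{W_s(j-1)+\xi_{s,j},\ W_{s-1}(j-1)\bigr\}.
\label{eq:W}
\end{equation}
By induction on $j$,
\begin{equation}
W_s(j-1)\le W_s(j)\le W_{s-1}(j-1)\le W_{s-1}(j).
\label{eq:order}
\end{equation}

We claim that some $h$ differs from $f$ at no more than $s$ of the points $x_1,\dots,x_j$ and has $c_j(h)=W_s(j)$. This is clear for $j=0$. If $s$ is free at $j$, then $W_s(j)=W_s(j-1)+\xi_{s,j}$. We take the function for $(s,j-1)$ and set $h(x_j):=f(x_j)$. If $s$ is not free at $j$, then $s\ge1$ and $W_s(j)=W_{s-1}(j-1)$. We take the function for $(s-1,j-1)$ and give $h(x_j)$ the predicted value. This proves the claim.

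The bits $\xi_{s,j}$ are independent and fair. Indeed, condition on the table entries and the additional bits with second index less than $j$. These determine all $W_s(j-1)$. By (\ref{eq:order}), the indices $s$ that are free at $j$ have distinct values $W_s(j-1)$, so they read distinct entries of the column $p(\cdot,j)$.

\smallskip
{\em Step 2: independent upper bounds.}
For $a,i\in\{1,\dots,K\}$, put
$$S_{s,a}:=\sum_{j=(a-1)n+1}^{an}\xi_{s,j},\qquad
D_i:=\sum_{a=1}^K\min\bigl\{S_{2(i+a-1),\,a},\ S_{2(i+a-1)+1,\,a}\bigr\}.$$
Fix $i$, and let $s_a$ be the first index of a sum attaining the $a$-th minimum. With $s_0:=0$, we have $s_0<s_1<\dots<s_K<4K$. By (\ref{eq:W}) and (\ref{eq:order}),
$$W_{s_a}(an)\le W_{s_a}\bigl((a-1)n\bigr)+S_{s_a,a}\le W_{s_{a-1}}\bigl((a-1)n\bigr)+S_{s_a,a}.$$
Hence $W_{4K}(M)\le D_i$ for every $i$. The variables $D_1,\dots,D_K$ depend on disjoint sets of bits, so they are independent.

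If $S$ and $S'$ are independent sums of $n$ fair bits, then
$$\E|S-S'|=n\binom{2n}n4^{-n}\ge\frac{\sqrt n}2,$$
and so $\E\min\{S,S'\}\le n/2-\sqrt n/4$. Thus $\E(D_i)\le M/2-K\sqrt n/4$. Each $D_i$ is a function of $2Kn$ bits and changes by at most $1$ when one of them is changed. By (\ref{eq:mcd}),
$$\P\bigl[D_i>M/2-K\sqrt n/8\bigr]\le e^{-K/64}=e^{-n}.$$
By independence,
$$\P\bigl[W_{4K}(M)>M/2-K\sqrt n/8\bigr]\le e^{-Kn}<2^{-M}.$$

There are $2^M$ classifiers $f$. So by Step 1, there is one table for which every $f$ lies within $4K=256n$ errors of some $h$ with
$$c_M(h)\le M/2-K\sqrt n/8=32n^2-8n^{3/2}.$$
Proposition \ref{pr:count} now gives (\ref{eq:block}).

\smallskip
{\em Step 3: general $m$ and $t$.}
If $t\ge257$, let $n:=\lfloor(t-1)/256\rfloor$. Then $256n+1\le t\le512n$ and $64n^2\le t^2\le m$. By (\ref{eq:prod}), (\ref{eq:block}), and Theorem \ref{th:exact}(i),
$$v(m,t)\le v(64n^2,256n)+v(m-64n^2,1)\le\frac m2-8n^{3/2}\le\frac m2-\frac{t^{3/2}}{1500}\,.$$
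If $2\le t\le256$, then $v(t-1,t-1)=0$ and (\ref{eq:prod}) give
$$v(m,t)\le v(m-t+1,1)\le\frac m2-\frac t4\le\frac m2-\frac{t^{3/2}}{1500}\,.$$
\end{proof}

We have not optimized the constant. For $t=\lfloor\sqrt m\rfloor$, both bounds on $m/2-v(m,t)$ are of order $m^{3/4}$, up to a factor $\sqrt{\ln m}$.

\section{Neural networks with optimal VC dimension}
\label{sec:net}

We now implement the class of Theorem \ref{th:main} by a network. Its VC dimension must be controlled for all real values of the parameters, including those not used in the approximation.

The first hidden layer is fixed and does not depend on the labels. Enumerate $X$ as in the proof of Theorem \ref{th:main}. Choose $a\in\bR^d$ and a permutation $\pi$ with $a\cdot x_{\pi(1)}<\dots<a\cdot x_{\pi(m)}$. The linear combination of $m-1$ Heaviside perceptrons
$$r(x):=\pi(1)+\sum_{i=1}^{m-1}\bigl(\pi(i+1)-\pi(i)\bigr)\,\theta\bigl(a\cdot x-a\cdot x_{\pi(i)}\bigr)$$
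maps $\bR^d$ onto $\{1,\dots,m\}$ and satisfies $r(x_j)=j$.

For a vector $b\in\bR^k$ of trainable biases, put
$$n_b(u):=\sum_{i=1}^k\theta(u-b_i),\qquad\zeta_b(u):=2n_b(u)-u+\tfrac12,$$
and
\begin{equation}
h_b(x):=\sgn\Bigl(\bigl|\zeta_b(r(x))\bigr|-\bigl|\zeta_b(r(x)-1)\bigr|-\tfrac12\Bigr).
\label{eq:net}
\end{equation}
The argument of $\sgn$ is a half-integer and so is never zero. As $|u|=\rho(u)+\rho(-u)$, formula (\ref{eq:net}) defines a feedforward network with three hidden layers. The second has $2k$ Heaviside units, which share the $k$ biases in pairs. The third has four ReLUs, which receive inputs from both preceding layers. Let $\cN_k:=\{h_b\mid b\in\bR^k\}$.

\begin{theorem}
Let $\lfloor m/2\rfloor\le k<m$. The set $\cN_k$ has VC dimension $k$ on the whole of $\bR^d$, and its restriction to $X$ is the class $\cH_{p^*,k}$ of Theorem \ref{th:main}. In particular, a network with $\lfloor m/2\rfloor$ trainable parameters and VC dimension $\lfloor m/2\rfloor$ computes every classifier on $X$ with at most one error.
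\label{th:net}
\end{theorem}

\begin{proof}
Suppose that $n_b(j)-n_b(j-1)\in\{0,1\}$. Then $\zeta_b(j-1)$ and $\zeta_b(j)$ are half-integers that differ by $1$. Checking separately the cases of equal and opposite signs, we get
$$h_b(x_j)=\sgn\bigl(\zeta_b(j-1)\bigr)\bigl(\zeta_b(j)-\zeta_b(j-1)\bigr).$$
By (\ref{eq:table}), $\sgn(\zeta_b(j-1))=-p^*(n_b(j-1),j)$. Therefore
\begin{equation}
h_b(x_j)=\begin{cases}\phantom{-}p^*\bigl(n_b(j-1),j\bigr)&\mbox{if } n_b(j)=n_b(j-1),\\ -p^*\bigl(n_b(j-1),j\bigr)&\mbox{if } n_b(j)=n_b(j-1)+1.\end{cases}
\label{eq:out}
\end{equation}

Let $h\in\cH_{p^*,k}$. Place one bias at $j-\frac12$ for each index $j$ at which the counter of $h$ increases, and set the remaining biases equal to $m$. Then $n_b(j)=c_j(h)$ for $j=0,\dots,m$, and (\ref{eq:out}) gives $h_b=h$ on $X$.

Conversely, let $b\in\bR^k$ be arbitrary. We show by induction that $c_j(h_b)\le n_b(j)$. This holds for $j=0$. If $c_{j-1}(h_b)<n_b(j)$, the induction step is immediate. Otherwise, as $n_b$ is nondecreasing,
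$$c_{j-1}(h_b)=n_b(j-1)=n_b(j),$$
and by (\ref{eq:out}) the counter does not increase at $j$. Thus $c_m(h_b)\le n_b(m)\le k$, and the restriction of $h_b$ to $X$ lies in $\cH_{p^*,k}$.

Finally, $h_b(x)=h_b(x_{r(x)})$ for all $x\in\bR^d$ and all $b$. So the VC dimension of $\cN_k$ on $\bR^d$ equals its VC dimension on $X$, which is $k$.
\end{proof}

Training takes linear time. One pass through the labels computes the walk (\ref{eq:tanaka}) and finds its last zero. After the label at that place has been changed, if necessary, a second pass gives the biases.

It is instructive to compare this network with a single perceptron on $\bR^d$, whose VC dimension is $d+1$. A perceptron computes a classifier with at most one error exactly when deleting one point makes the convex hulls of the two label sets disjoint. Larman \cite{la72} proved that every set of $2d+3$ points has a labeling for which this fails. He conjectured that some set of $2d+2$ points has no such labeling. This is a form of McMullen's problem. The conjecture is known for $d\le4$ \cite{la72,fls01}, and the best general construction has about $5d/3$ points \cite{ra01,bs18}.

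By Theorem \ref{th:net}, a network of the same VC dimension $d+1$ handles any $2d+3$ points. This is more than a perceptron can do, and by Theorem \ref{th:exact} it is the most that any class can do. It follows that Larman's conjecture cannot be refuted by an argument that uses only the VC dimension of half-spaces.

\section{Discussion}
\label{sec:disc}

The VC dimension required for universal approximation drops from $m$ to $\lfloor m/2\rfloor$ as soon as one error is allowed. The value $m/2$ is familiar from Cover's counting theorem \cite{co65} as the dimension at which a perceptron fits about half of all labelings. Our results show that, for a suitable class, the other half can all lie at distance one. From this dimension upwards, the optimal worst-case error is the smallest positive error that the data allow.

This qualifies the trade-off between accuracy and learnability described in \cite{ks25}, but does not remove it. The class of Theorem \ref{th:main} still contains at least half of all classifiers, so it leaves almost no room for generalization on $X$. What the theorem shows is that VC dimension is sensitive to the smallest possible change in accuracy. By Theorem \ref{th:exact}(i), adding to a class of VC dimension $k$ all functions that differ from a member at one point can raise the dimension to $2k+1$, and never further.

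Two questions remain open. First, our class is not closed under negation, and we do not know whether a class closed under negation can achieve one error with VC dimension $m/2+o(m)$. For perceptrons this is the asymptotic form of McMullen's problem, which we do not resolve. Second, the bounds of Theorem \ref{th:few} are far apart when $t$ is small. In particular, we do not know whether $m/2-v(m,2)$ stays bounded as $m$ grows.

\end{document}
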